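\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}[section]

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{{\rm E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Admissibility of nonparametric regression estimators for circular responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The admissibility of local polynomial type estimators in regression with a circular response is studied, under cosine loss and von Mises errors. For known concentration, all admissible weight matrices are determined. They can only average disjoint groups with equal weights or couple isolated pairs, so essentially no kernel smoother is admissible. For unknown concentration, an estimator is admissible for every design if and only if its degree is zero and its kernel is positive definite. Both conclusions differ from those for real-valued responses. An explicit improvement is constructed for kernels such as the Epanechnikov one.
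\end{abstract}

\section{Introduction}

Directions of winds, waves or animal movements are often recorded together with real-valued covariates. Since angles cannot be averaged as ordinary numbers \citep{mardiajupp}, regression smoothers must be adapted to such responses. The usual adaptation applies a linear smoother to the sines and to the cosines of the responses, and returns the angle of the fitted vector. It was introduced for one covariate by \citet{dimarzio}, and extended to several covariates and higher polynomial degrees by \citet{meilan}. The latter authors derived asymptotic biases and variances. They also compared Nadaraya--Watson (NW) and local linear (LL) type estimators by simulation, using the average cosine loss on a grid, von Mises errors and an Epanechnikov kernel. Later work has dealt with spatially correlated errors \citep{trend} and adaptive rates of convergence \citep{nguyen}. A basic finite sample question seems not to have been raised: is there another estimator whose risk is smaller whatever the regression function is?

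For real-valued responses with Gaussian errors, the answer is due to \citet{cohen}. A linear smoother is admissible if and only if its matrix is symmetric, with eigenvalues in $[0,1]$ of which at most two equal one. Many smoothers are therefore admissible, but the NW estimator on an irregular design typically is not, because normalizing its rows destroys symmetry. In density estimation, \citet{cline} characterized admissibility within the class of kernel estimators through the Fourier transform of the kernel. For circular data, the closest result is that of \citet{sengupta}, who showed that the sample mean directions of several von Mises populations are jointly admissible. In the present setting, this corresponds to averaging over disjoint groups. Empirical Bayes denoising on the circle and other manifolds has been studied by \citet{jaffe}.

In the present work, the question is answered for the estimators of \citet{meilan}, with all estimators allowed as competitors. For known concentration, a complete circular counterpart of Cohen's theorem is proved. Besides group averages, there is just one family of admissible weights, and it involves only two observations. For unknown concentration, the NW type estimator with a positive definite kernel is admissible for every design, however irregular, and no other kernel or degree has this property. Several classical ideas are used in the proofs: complete class arguments \citep{wald}, the recovery of a conjugate prior from a linear posterior mean \citep{diaconis}, cyclic monotonicity \citep{rockafellar}, the pairing of samples by a symmetry \citep{moors}, and the link between von Mises laws and Brownian motion \citep{hartman,pitman}.

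Section \ref{sec:model} presents the model and the risk. The results are stated in Section \ref{sec:adm}, for general weights in Sections \ref{sec:known} and \ref{sec:unknown}, for the NW type estimator in Section \ref{sec:NW}, and for higher degrees in Section \ref{sec:LL}. Two common kernels are examined in Section \ref{sec:ex}. All proofs are collected in the Appendix.

\section{The regression model and the cosine risk}\label{sec:model}

Let $\T=\R/2\pi\mathbb{Z}$, and consider the model
\begin{equation}\label{model}
\Theta_j=[m(\X_j)+\varepsilon_j](\texttt{mod}\,2\pi),\qquad j=1,\dots,n.
\end{equation}
The design points $\X_j\in\R^d$ are fixed, or conditioned upon. The errors are independent, with von Mises density $e^{\kappa\cos t}/I_0(\kappa)$, where $I_r$ is the modified Bessel function of order $r$. Densities and integrals on $\T$ and $\T^n$ refer to the uniform probability. The concentration $\kappa$ lies in a given nonempty set $\K\subseteq(0,\infty)$. Write
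\[
\mu_j=m(\X_j),\qquad u_j=e^{i\mu_j},\qquad z_j=e^{i\theta_j},
\]
where $\theta\in\T^n$ is the observed value of $\Theta=(\Theta_1,\dots,\Theta_n)$. For distinct design points, $\mu$ ranges over all of $\T^n$, even if $m$ is required to be infinitely differentiable.

A \emph{weight matrix} is a real $n\times n$ matrix $\W$ whose rows sum to one. It defines the estimator
\begin{equation}\label{est}
\hat m(\X_j)={\rm atan2}\Big(\sum_lW_{jl}\sin\Theta_l,\ \sum_lW_{jl}\cos\Theta_l\Big).
\end{equation}
Equivalently, $u_j$ is estimated by $\hat u_j=S_j/|S_j|$, where $S_j=\sum_lW_{jl}z_l$. On the null set where $S_j=0$, put $\hat u_j=0$. The local polynomial type estimator of degree $p$, with kernel $K$ and bandwidth matrix $\bH$, is obtained for
\begin{equation}\label{weights}
W_{jl}=K_{jl}\,\phi(\X_j)^T\mathbf M_j^{-1}\phi(\X_l),\qquad
\mathbf M_j=\sum_lK_{jl}\,\phi(\X_l)\phi(\X_l)^T.
\end{equation}
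Here $K_{jl}=K[\bH^{-1}(\X_l-\X_j)]$, and $\phi$ is any basis of the polynomials of degree at most $p$. The NW and LL cases are $p=0$ and $p=1$. The first assumption below is made throughout, and the other two whenever (\ref{weights}) is used.

\begin{enumerate}
\item[(A1)] The design points are distinct.
\item[(A2)] $K$ is an even, continuous density with $K(0)>0$, and is continuously differentiable on $\{K>0\}$.
\item[(A3)] $\bH$ is symmetric, positive definite and does not depend on the responses, and the matrices $\mathbf M_j$ are nonsingular.
\end{enumerate}
The kernel is \emph{positive definite} if all matrices $[K(t_a-t_b)]$, with $t_1,\dots,t_r\in\R^d$, are positive semidefinite. By Bochner's theorem, this means that its Fourier transform is nonnegative.

A \emph{rule} is a measurable map $\delta:\T^n\to\C^n$ with $|\delta_j|\le1$ for all $j$. Its risk is
\[
R(\mu,\kappa,\delta)=1-\frac1n\sum_{j=1}^n\E\,\re[\bar u_j\delta_j(\Theta)].
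\]
If $|\delta_j|=1$ for all $j$, the rule is \emph{nonrandomized}, and $R$ is the expectation of $n^{-1}\sum_j[1-\cos(\mu_j-\arg\delta_j)]$. This is the circular average squared error of \citet{meilan}. General rules represent randomized estimators, $\delta_j$ being the conditional mean of the reported point of the unit circle.

An estimator is \emph{admissible on} $\K$ if no rule has a risk which is nowhere larger and somewhere smaller on $\T^n\times\K$. It is \emph{strictly dominated} if a single rule has smaller risk for every $\mu$ and every $\kappa>0$.

\section{Admissibility of kernel-type estimators}\label{sec:adm}

Two preliminary criteria are given first. Let $Z=\sum_lz_l\bar u_l$ and $\psi(s)=2I_1(s)/s$, which is a power series in $s^2$ with positive coefficients and $\psi(0)=1$. For a finite positive measure $\pi$ on a compact subset of $\T^n\times[0,\infty)$, define
\[
G_j^\pi(\theta)=\int u_jZ\,\psi(\kappa|Z|)\,\pi(d\mu,d\kappa).
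\]

\begin{prop}\label{bayes}
Let $\K$ be bounded, with closure $\overline{\K}\subset[0,\infty)$. Estimator $(\ref{est})$ is admissible on $\K$ if and only if, for some nonzero $\pi$ on $\T^n\times\overline{\K}$,
\begin{equation}\label{cond}
G_j^\pi(\theta)\,\overline{S_j(\theta)}\in[0,\infty)\qquad\text{for all $j$ and $\theta$.}
\end{equation}
In that case, every rule whose risk is nowhere larger on $\T^n\times\K$ equals $\hat u$ almost everywhere. Otherwise, some rule reduces the risk by at least $c\kappa$ on $\T^n\times\K$, with $c>0$.
\end{prop}

A \emph{cycle} is a sequence $\theta^0,\theta^1,\dots,\theta^r=\theta^0$ in $\T^n$, not all equal, such that
\begin{equation}\label{cycle}
\re\big[\overline{S_j(\theta^s)}\,(e^{i\theta_j^{s+1}}-e^{i\theta_j^s})\big]>0\qquad\text{whenever }\theta_j^{s+1}\ne\theta_j^s.
\end{equation}
Thus every response that moves gets closer to its current fitted value, and yet the sample returns to where it started.

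\begin{prop}\label{cycles}
\textnormal{(i)} If there is a cycle, estimator $(\ref{est})$ is strictly dominated. This happens, in particular, if $\W$ has a negative principal minor.

\textnormal{(ii)} For every rule, there is a nonrandomized rule whose risk is nowhere larger on $\T^n\times(0,\infty)$.
\end{prop}

By (ii), none of the improvements obtained in model (\ref{model}) depends on allowing randomization.

\subsection{Known concentration}\label{sec:known}

\begin{theorem}\label{known}
Let $\K=\{\kappa\}$ and let $\W$ be any weight matrix. Estimator $(\ref{est})$ is admissible if and only if, after reordering the observations, $\W$ is block diagonal and each block has one of the forms
\[
\frac1k\begin{pmatrix}1&\cdots&1\\ \vdots&&\vdots\\ 1&\cdots&1\end{pmatrix}_{k\times k},\quad k\ge1,
\qquad\text{or}\qquad
\begin{pmatrix}1-a&a\\ a&1-a\end{pmatrix},\quad a<\frac12.
\]
In all other cases, the risk can be reduced by a positive amount which does not depend on $m$.
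\end{theorem}

\begin{rem}
Suppose that $K(t)<K(0)$ for $t\neq0$. For known $\kappa$, the NW type estimator is then admissible if and only if no window $\{l:K_{jl}>0\}$ contains more than two points. For $p\ge1$, the weights reproduce linear functions, so the estimator is admissible if and only if $\W$ is the identity, that is, if it does not smooth at all.
\end{rem}

\begin{rem}
The exceptional pairs exist because a von Mises law is a convolution factor of every less concentrated one. The corresponding prior for $\mu_2-\mu_1$ is a weighted exit law of planar Brownian motion from a disc.
\end{rem}

\subsection{Unknown concentration}\label{sec:unknown}

Let $\mathcal C_n$ be the convex hull of the matrices $[\cos(\mu_j-\mu_l)]_{j,l}$, $\mu\in\T^n$. Below, $\mathbf\Lambda$ denotes a diagonal matrix with positive diagonal entries.

\begin{theorem}\label{unknown}
Let $\W$ be any weight matrix.

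\textnormal{(i)} If estimator $(\ref{est})$ is admissible on some bounded $\K$, then $\mathbf\Lambda\W$ is symmetric and positive semidefinite for some $\mathbf\Lambda$.

\textnormal{(ii)} It is admissible on $(0,b]$ for every $b>0$ if and only if $\mathbf\Lambda\W\in\mathcal C_n$ for some $\mathbf\Lambda$. In that case, it is admissible on every $\K$ with $\inf\K=0$.
\end{theorem}

The factor $\mathbf\Lambda$ does not appear in Cohen's theorem. It is present here because atan2 is unaffected by the normalization of the rows.

\subsection{Nadaraya--Watson type estimator}\label{sec:NW}

\begin{theorem}\label{NW}
Let $p=0$.

\textnormal{(i)} Suppose that $\inf\K=0$, for instance $\K=(0,\infty)$. The estimator is admissible on $\K$ for every design and every $\bH$ if and only if $K$ is positive definite.

\textnormal{(ii)} If $K$ is positive definite, then for each design, each $\bH$ and each $b>0$, it is admissible on $[a,b]$ for some $a\in(0,b)$.

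\textnormal{(iii)} Suppose instead that each error has its own unknown concentration $\kappa_j>0$. The estimator is admissible for every design and every $\bH$ if and only if $K\le K(0)$.
\end{theorem}

\begin{rem}
The prior behind \textnormal{(i)} is carried by the functions $m(\mathbf x)=\omega^T\bH^{-1}\mathbf x+t$, with $t$ uniform and $\omega$ drawn from the spectral law of $K$. The NW type estimator is the limit of its Bayes rules as $\kappa\to0$. Part \textnormal{(ii)} shows that the limit can be avoided. By the uniqueness in Proposition \ref{bayes}, admissibility also holds in the larger model where the errors have an arbitrary common density with zero mean direction.
\end{rem}

When $K$ is not positive definite, an improvement can be written down. Let $\mathcal J$ be a family of disjoint nonempty subsets of $\{1,\dots,n\}$. For $j\in J\in\mathcal J$, let $\tilde\mu_j=\arg\sum_{l\notin J}W_{jl}z_l$ be the fit at $\X_j$ without the observations in $J$, with $\arg0=0$. Put $\zeta_j=e^{i\tilde\mu_j}$, $y_j=\sin(\Theta_j-\tilde\mu_j)$ and
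\[
\chi_J=\max\Big\{0,\ \min_{j\in J}\Big[-\frac1{y_j^2}\sum_{l\in J}W_{jl}\big(y_jy_l+|y_j|\,|\zeta_j-\zeta_l|\big)\Big]\Big\}.
\]
Define $\delta_j=\hat u_j+i\chi_Jy_j\zeta_j$ for $j\in J\in\mathcal J$, and $\delta_j=\hat u_j$ for the remaining indices. The construction does not involve $\kappa$.

\begin{theorem}\label{explicit}
Let $p=0$ and $Y_J=\sum_{j\in J}y_j\sin(\mu_j-\tilde\mu_j)$. Then $\delta$ is a rule and, for all $\mu$ and $\kappa$,
\begin{equation}\label{gain}
R(\mu,\kappa,\hat u)-R(\mu,\kappa,\delta)=\frac1n\sum_{J\in\mathcal J}\E\big[\chi_JY_J\tanh(\kappa Y_J)\big]\ge0.
\end{equation}
Suppose further that $K$ has compact support and is not positive definite, that the design is the grid $\{0,1/k,\dots,1\}^d$, and that $\bH=h\mathbf I_d$ with $h\to0$ and $nh^d\to\infty$. Then $\mathcal J$ can be chosen, depending only on $K$, $n$ and $h$, so that for every continuous $m$ and every $\kappa$, the difference $(\ref{gain})$ is at least $c\,(nh^d)^{-2}$ for all large $n$, with $c>0$.
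\end{theorem}

\subsection{Local linear and higher order polynomials}\label{sec:LL}

For $p\ge1$, no choice of kernel restores admissibility for all designs. A design is regarded here as a point of $(\R^d)^n$.

\begin{theorem}\label{LL}
\textnormal{(i)} Let $p\ge1$, and fix $K$ and $\bH$. For every large $n$, there is a nonempty open set of designs on which the estimator is strictly dominated.

\textnormal{(ii)} If, in addition, $K$ is positive and real-analytic, then for every large $n$ and almost every design, the estimator is inadmissible on every bounded $\K$.

\textnormal{(iii)} Let $p\in\{0,1\}$, and suppose that $K$ has compact support and is not positive definite. Let the design be an i.i.d.\ sample from a density $f$ which is continuous and positive at some point, and let $\bH\to0$ and $n|\bH|\to\infty$. Then the estimator is strictly dominated with probability tending to one, whatever weights are used in rows where $\mathbf M_j$ is singular.
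\end{theorem}

Theorems \ref{NW}(i) and \ref{LL}(i) give the announced classification. On $\K=(0,\infty)$, a local polynomial type estimator is admissible for every design if and only if $p=0$ and $K$ is positive definite.

\section{Examples}\label{sec:ex}

Consider first the Gaussian kernel. For any design with $n\ge3$ and any $\bH$, the NW type estimator is inadmissible for each known value of $\kappa$, and admissible when $\kappa\in(0,\infty)$ is unknown. For large $n$, the LL type estimator is inadmissible on every bounded $\K$, for almost every design.

Consider next the Epanechnikov kernel $K(t)\propto(1-\|t\|^2)_+$. Let $t_a=\bH^{-1}\X_a$, $a=1,\dots,d+2$, be at mutual distances at most one, and let $\xi_a=(1,\|t_a\|^2,t_a^T)^T$. Then $1-\|t_a-t_b\|^2$ is a bilinear form in $\xi_a$ and $\xi_b$ with determinant $-2^d$, so
\[
\det\big[1-\|t_a-t_b\|^2\big]_{a,b}=-2^d\det(\xi_1,\dots,\xi_{d+2})^2.
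\]
This is negative unless the $t_a$ lie on a common sphere or hyperplane. By Proposition \ref{cycles}, the NW type estimator is strictly dominated as soon as $d+2$ points in general position lie in one another's windows. By the case $d=1$, three collinear points also suffice.

For instance, take the grid $\{0,1/14,\dots,1\}^2$, of one of the sizes simulated by \citet{meilan}, and $\bH={\rm diag}(h_1,h_2)$. The NW type estimator is strictly dominated whenever $\max(h_1,h_2)\ge1/7$. So is the LL type estimator if, in addition, $h_1,h_2\in(1/14,1/2]$. Indeed, the windows of the central point and of its four neighbors are then symmetric, so the LL and NW weights agree in those rows.

\section*{Discussion}

Admissibility of circular smoothers depends on what is known about the concentration. For the NW type estimator to be admissible on all designs, no kernel will do if $\kappa$ is known. A nonnegative Fourier transform is needed if $\kappa$ is an unknown constant, and only a maximum at the origin if it varies freely with the covariates. This favors positive definite kernels, which may have compact support: the convolution of the Epanechnikov kernel with itself is one.

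Some questions remain open. For a single weight matrix and a single set $\K$ with more than one element, the explicit conditions in Theorem \ref{unknown} leave a gap, and only Proposition \ref{bayes} is exact (for bounded $\K$). The improvement in Theorem \ref{known} is not constructive. The gain proved in Theorem \ref{explicit} is of second order, since the variance is of order $(nh^d)^{-1}$, and a first order gain valid for all $m$ has not been established. Finally, the inadmissibility results assume von Mises errors, and bandwidths selected from the responses, as in cross-validation, are not covered.

\section*{Appendix. Proof of the results}

The density of $\Theta$ is $I_0(\kappa)^{-n}e^{\kappa\re Z}$. The vector of ones is denoted by $\mathbf 1$. The following identities, valid for $w\in\C$, are used repeatedly:
\begin{equation}\label{vm}
\int_\T e^{\kappa\re(we^{-it})}dt=I_0(\kappa|w|),\qquad
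\int_\T e^{it}e^{\kappa\re(we^{-it})}dt=\frac\kappa2\,w\,\psi(\kappa|w|).
\end{equation}

\begin{proof}[Proof of Proposition \ref{bayes}]
For a rule $\delta$, the function
\[
U(\mu,\kappa,\delta)=\sum_j\int\re(\bar\delta_ju_jZ)\,\psi(\kappa|Z|)\,d\theta
\]
is continuous on $\T^n\times[0,\infty)$. By (\ref{vm}),
\begin{equation}\label{avg}
\int_\T[1-R(\mu+t\mathbf1,\kappa,\delta)]\,dt=\frac{\kappa}{2nI_0(\kappa)^n}\,U(\mu,\kappa,\delta).
\end{equation}
Taking $\delta_j=z_j$ and the other coordinates zero gives
\begin{equation}\label{ck}
\int\bar z_ju_jZ\,\psi(\kappa|Z|)\,d\theta=c(\kappa):=I_0(\kappa)^{n-1}\psi(\kappa)>0,
\end{equation}
the integral being real by the symmetry $\theta-\mu\mapsto\mu-\theta$. Hence $\int\bar z_jG_j^\pi\,d\theta>0$ for $\pi\ne0$. Being real-analytic, $G_j^\pi$ is nonzero almost everywhere. It follows that
\[
\int U(\cdot,\delta)\,d\pi=\sum_j\int\re(\bar\delta_jG_j^\pi)\,d\theta
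\]
has the almost everywhere unique maximizer $\delta_j^\pi=G_j^\pi/|G_j^\pi|$. By continuity, (\ref{cond}) is equivalent to $\delta^\pi=\hat u$ almost everywhere.

Suppose that (\ref{cond}) holds, and that the risk of $\delta$ is nowhere larger than that of $\hat u$ on $\T^n\times\K$. By (\ref{avg}) and continuity, $U(\cdot,\delta)\ge U(\cdot,\hat u)$ on $\T^n\times\overline{\K}$. Integrating with respect to $\pi$ gives $\delta=\hat u$ almost everywhere.

Conversely, let $\mathcal E$ be the convex set of rules with $\delta(\theta+t\mathbf1)=e^{it}\delta(\theta)$. It contains $\hat u$ and all the $\delta^\pi$. Suppose that no function $U(\cdot,\delta)-U(\cdot,\hat u)$, $\delta\in\mathcal E$, is strictly positive on the compact set $\T^n\times\overline{\K}$. Separating these functions from the open cone of strictly positive continuous functions yields a probability $\pi$ for which $\hat u$ maximizes $\int U\,d\pi$ over $\mathcal E$. Then $\hat u=\delta^\pi$, and (\ref{cond}) holds. So, if (\ref{cond}) fails for every $\pi$, one of these functions has a positive minimum. For rules in $\mathcal E$, the integrand in (\ref{avg}) does not depend on $t$, and the last assertion follows.
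\end{proof}

\begin{proof}[Proof of Proposition \ref{cycles}]
Take any $\theta^0,\dots,\theta^r=\theta^0$, not all equal, and any $B\subseteq\T^n$ of positive measure. Define
\[
\gamma_j(\theta)=\sum_{s=0}^{r-1}1_B(\theta-\theta^s)\big[e^{i\theta_j}-e^{i(\theta_j-\theta_j^s+\theta_j^{s+1})}\big].
\]
With $a_s(t)=\sum_j\cos(\theta_j^s+t_j-\mu_j)$, for all $\mu$ and $\kappa>0$,
\begin{equation}\label{circ}
\E\sum_j\re(\bar u_j\gamma_j)=I_0(\kappa)^{-n}\int_B\sum_{s=0}^{r-1}(a_s-a_{s+1})e^{\kappa a_s}\,dt>0.
\end{equation}
Indeed, $\kappa(a_s-a_{s+1})e^{\kappa a_s}\ge e^{\kappa a_s}-e^{\kappa a_{s+1}}$, and the right-hand sides sum to zero. The inequality is strict where $a_s\ne a_{s+1}$. This holds almost everywhere if $\theta^s\ne\theta^{s+1}$, since $a_s-a_{s+1}$ is then a nonzero trigonometric polynomial.

(i) Use a cycle, and let $B$ be a small neighborhood of $0$. By (\ref{cycle}) and continuity, there is $c>0$ such that every nonzero term $g$ of $\gamma_j$ satisfies $\re(\bar g\,\hat u_j)\le-c$. Wherever $\gamma_j\ne0$, it follows that
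\[
|\hat u_j+\epsilon\gamma_j|^2\le1-2\epsilon c+4r^2\epsilon^2\le1
\]
for small $\epsilon>0$. So $\hat u+\epsilon\gamma$ is a rule, and it strictly dominates $\hat u$ by (\ref{circ}).

A principal submatrix with negative determinant has a negative eigenvalue. Extend a corresponding real eigenvector by zeros, and scale it to get $v\in[-1,1]^n$. Then $v_j(\W v)_j<0$ whenever $v_j\ne0$. Put $\theta_j^0=\arcsin v_j$, $\theta^1=-\theta^0$ and $\theta^2=\theta^0$. At both steps, the left-hand side of (\ref{cycle}) equals $-2v_j(\W v)_j$, so this is a cycle.

(ii) The rules form a weak$^*$ compact subset of $L^\infty(\T^n)^n$, on which each $R(\mu,\kappa,\cdot)$ is continuous. Among the rules whose risk is nowhere larger than the given one, choose $\delta$ minimizing $R(0,1,\cdot)$. Suppose that $|\delta_j|\le1-\epsilon$ on a set $A$ of positive measure, for some $j$ and $\epsilon>0$. Let $\theta^1\neq0$ be a small shift of the $j$th coordinate, so that $B=A\cap(A-\theta^1)$ has positive measure. For the sequence $0,\theta^1,0$, only the $j$th coordinate of $\gamma$ is nonzero, and $|\gamma_j|\le4\cdot1_A$. Then $\delta+\epsilon\gamma/4$ is a rule, and (\ref{circ}) contradicts the choice of $\delta$.
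\end{proof}

\begin{proof}[Proof of Theorem \ref{known}]
Suppose that the estimator is admissible, and take a probability $\pi$ satisfying (\ref{cond}). Averaging it over the shifts $\mu\mapsto\mu+t\mathbf1$ does not change $G_j^\pi$, so it may be assumed invariant. Regard $\pi$ as a prior. By (\ref{vm}), $G_j^\pi$ is a positive multiple of $\E(u_j\mid\Theta=\theta)$.

\emph{Step 1: the law of $\mu_j$ given the other responses.} Fix $j$ and the vector $\theta_{-j}$ of the other responses, and let $\nu$ be the conditional law of $\mu_j$ given $\theta_{-j}$. It is equivalent to the uniform law, because $\mu_j$ is uniform and the likelihood is positive. Put $b=\sum_{l\ne j}W_{jl}z_l$ and $g(s)=e^{\kappa\cos s}$. Taking imaginary parts in (\ref{cond}),
\[
\int\big[W_{jj}\sin(\theta_j-t)+\im(be^{-it})\big]\,g(\theta_j-t)\,\nu(dt)=0\qquad\text{for all }\theta_j.
\]
Now $g(s)\sin s=-g'(s)/\kappa$, and the Fourier coefficients $I_r(\kappa)$ of $g$ do not vanish. Therefore, as distributions,
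\[
W_{jj}\,\nu'=\kappa\,\im(be^{-it})\,\nu.
\]
If $W_{jj}=0$, then $b=0$ for every $\theta_{-j}$, which is impossible as the row sums to one. So $W_{jj}\ne0$, and $\nu$ has density proportional to $\exp[\kappa\re(be^{-it})/W_{jj}]$.

Let $V_{jl}=W_{jl}/W_{jj}$ and $T_j=\sum_lV_{jl}z_l$. By (\ref{vm}), $\E(u_j\mid\theta)$ is a positive multiple of $T_j$, so (\ref{cond}) forces $W_{jj}>0$. Also by (\ref{vm}), the marginal density of $\Theta$ can be written, for each $j$, as
\begin{equation}\label{marg}
c_j(\theta_{-j})\,I_0(\kappa|T_j|),\qquad c_j>0.
\end{equation}

\emph{Step 2: compatibility of the expressions $(\ref{marg})$.} The function $\mathcal I(s)=I_0(\kappa\sqrt s)$ is entire. It has zeros, and all of them are negative, because those of the Bessel function $J_0$ are real and nonzero \citep[Chapter 15]{watson}. For $B\in\C$ and $A\ge2|B|$, put
\[
F_{A,B}(\zeta)=\mathcal I(A+\bar B\zeta+B/\zeta),\qquad\zeta\in\C\setminus\{0\}.
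\]
If $B=0$, this function has no zeros. If $B\ne0$, it has zeros, and all of them lie on the open ray through $-B$. Indeed, for $\zeta=-\xi B/|B|$ and $\tau>0$, the argument of $\mathcal I$ equals $-\tau$ exactly when $\xi+1/\xi=(A+\tau)/|B|>2$, and then $\xi>0$.

Let $k\ne j$ with $w=V_{jk}\ne0$, and put $w'=V_{kj}$. Fix the responses other than $j$ and $k$, and write $T_j=z_j+wz_k+\alpha$ and $T_k=w'z_j+z_k+\beta$. Then
\[
I_0(\kappa|T_j|)=F_{A,B}(z_j),\qquad I_0(\kappa|T_k|)=F_{\tilde A,\tilde B}(z_j),
\]
where $B=wz_k+\alpha$, $A=1+|B|^2$, $\tilde B=w'(z_k+\beta)$ and $\tilde A=w'^2+|z_k+\beta|^2$. Equate (\ref{marg}) for $j$ and for $k$ at two values $z_k$ and $z_k^*$, and eliminate $c_k$. With stars referring to $z_k^*$, this gives
\begin{equation}\label{cross}
F_{A,B}\,F_{\tilde A^*,\tilde B^*}=c\,F_{A^*,B^*}\,F_{\tilde A,\tilde B}
\end{equation}
for a constant $c>0$, first on the unit circle and then on $\C\setminus\{0\}$.

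Fix $z_k$ with $B\ne0$. As $z_k^*$ varies, $B^*$ describes a circle, and $\tilde B^*$ describes a circle or is zero. So $z_k^*$ can be chosen with neither of them on the open ray through $B$. Comparing the zeros of (\ref{cross}) on the ray through $-B$ shows that $\tilde B$ is a positive multiple of $B$, and that $F_{A,B}$ and $F_{\tilde A,\tilde B}$ have the same zeros. Let $-\tau_1>-\tau_2$ be the two largest zeros of $\mathcal I$. Then
\[
(A+\tau_r)/|B|=(\tilde A+\tau_r)/|\tilde B|,\qquad r=1,2.
\]
Subtracting gives $|B|=|\tilde B|$, so $B=\tilde B$. This holds whenever $B\neq0$, and by continuity for all values of the responses. Hence $w'=w$ and $\alpha=w\beta$ identically. Exchanging $j$ and $k$ gives $\beta=w\alpha$. In summary,
\begin{equation}\label{rows}
V_{kj}=V_{jk}=w,\qquad V_{jl}=wV_{kl},\qquad V_{kl}=wV_{jl}\qquad(l\ne j,k).
\end{equation}

\emph{Step 3: the blocks.} By (\ref{rows}), $V_{jk}\ne0$ is an equivalence relation, so $\W$ is block diagonal. In a class with at least three elements, (\ref{rows}) gives $w^2=1$, and row $k$ of $(V_{jl})$ is $w$ times row $j$. These rows have positive sums, so $w=1$ and the block has equal entries.

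In a class $\{j,k\}$, the block has the second form with $a=w/(1+w)$ and $w>-1$. It remains to exclude $w>1$. By Step 1, $\Theta_k-\mu_j$ has density $e^{\kappa w\cos t}/I_0(\kappa w)$. Since $\Theta_k-\mu_j=(\mu_k-\mu_j)+\varepsilon_k$, comparing Fourier coefficients gives
\[
|I_r(\kappa w)|/I_0(\kappa w)\le I_r(\kappa)/I_0(\kappa),\qquad r\ge1.
\]
For $w>1$, the power series shows that $I_r(\kappa w)\ge w^rI_r(\kappa)$, a contradiction for large $r$.

\emph{Step 4: sufficiency.} Use independent priors on the blocks. On a block with equal entries, let all the $\mu_j$ equal one uniform angle. On a pair $\{j,k\}$, put $w=a/(1-a)\in(-1,1)$. Start a planar Brownian motion $\xi_t$ at $\kappa w$, and let $\tau$ be its exit time from the disc of radius $\kappa$ centered at $0$. Optional stopping of the martingale $\exp[\re(e^{-is}\xi_t)-t/2]$ gives
\[
e^{\kappa w\cos s}=\E\big[e^{-\tau/2}e^{\kappa\cos(s-\arg\xi_\tau)}\big].
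\]
Let $\eta$ be the law of $\arg\xi_\tau$, weighted by $e^{-\tau/2}$ and normalized. It is symmetric, and its convolution with the error law has density proportional to $e^{\kappa w\cos s}$. Take $\mu_j$ uniform and, independently, $\mu_k-\mu_j\sim\eta$. This prior is symmetric in $j$ and $k$, and $\mu_j$, $\Theta_j-\mu_j$ and $\Theta_k-\mu_j$ are independent.

For both kinds of block, the posterior density of $\mu_j$ is thus proportional to $\exp[\kappa\re(T_je^{-it})]$. The prior is shift invariant, so (\ref{cond}) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unknown}]
(i) Let $\pi$ be a probability satisfying (\ref{cond}). For $w=x+iy\in\C^n$, define
\[
\Phi(w)=\int\Upsilon_\kappa\Big(\Big|\sum_lw_l\bar u_l\Big|\Big)d\pi,\qquad
\Upsilon_\kappa(r)=\int_0^rs\,\psi(\kappa s)\,ds.
\]
Then $\Phi$ is smooth, and $G_j^\pi=(\partial_{x_j}+i\partial_{y_j})\Phi$ at $w=z$. Let $\mathbf N$ be the Hessian of $\Phi$ with respect to $y$ at $w=\mathbf1$. Since $\Upsilon_\kappa(r)-r^2/2$ is a power series in $r^2$ with nonnegative coefficients, it contributes a convex function to $\Phi$. Hence
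\begin{equation}\label{hess}
\mathbf N-\Big[\int\cos(\mu_j-\mu_l)\,d\pi\Big]_{j,l}
\end{equation}
is positive semidefinite, and it is zero if $\pi$ is carried by $\{\kappa=0\}$.

As $S_j(0)=1$, the number $\lambda_j=G_j^\pi(0)$ is nonnegative. Differentiating $\im(G_j^\pi\bar S_j)=0$ with respect to $\theta_l$ at $\theta=0$ gives $N_{jl}=\lambda_jW_{jl}$. Finally, $N_{jj}\ge1$ forces $\lambda_j>0$.

(ii) Suppose that the estimator is admissible on every $(0,b]$. The probabilities given by Proposition \ref{bayes} have a weak limit point as $b\to0$. It satisfies (\ref{cond}) and is carried by $\{\kappa=0\}$. Then (\ref{hess}) vanishes, and $\mathbf\Lambda\W=\mathbf N\in\mathcal C_n$.

Conversely, let $\lambda_jW_{jl}=\int\cos(\mu_j-\mu_l)\,d\pi$ for a probability $\pi$ on $\T^n$. Symmetrize $\pi$ under $\mu\mapsto-\mu$ and place it at $\kappa=0$. Then $G_j^\pi=\sum_lz_l\int u_j\bar u_l\,d\pi=\lambda_jS_j$. If $\inf\K=0$, the uniqueness in Proposition \ref{bayes}, applied to $\K\cap(0,1]$, gives admissibility on $\K$.
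\end{proof}

\begin{proof}[Proof of Theorem \ref{NW}]
The matrix $\mathbf C=[K_{jl}/K(0)]$ has the form $\mathbf\Lambda\W$.

(i) If $K$ is positive definite, then $K(t)/K(0)=\int e^{i\omega^Tt}\varphi(\omega)d\omega$ for a continuous, even density $\varphi$. Taking $\mu_j=\omega^T\bH^{-1}\X_j$ with $\omega\sim\varphi$ shows that $\mathbf C\in\mathcal C_n$, and Theorem \ref{unknown}(ii) applies. If $K$ is not positive definite, then for some design the symmetric matrix $\mathbf C$ has a negative principal minor. So does $\W$, and Proposition \ref{cycles} applies.

(ii) First, there are $\eta\in(0,1)$ and a trigonometric polynomial $q\ge0$ on $\T^n$ such that
\begin{equation}\label{q}
\Big[\int u_j\bar u_l\,q(\mu)\,d\mu\Big]_{j,l}=\mathbf C-\eta\mathbf I_n.
\end{equation}
To see this, let $t$ range over the symmetric finite set $\{\bH^{-1}(\X_j-\X_l)\}$. The functions $e^{i\omega^Tt}$ are linearly independent on a ball where $\varphi$ is bounded away from zero. So there is a bounded real $\varphi_0$, supported in this ball, with $\int e^{i\omega^Tt}\varphi_0\,d\omega$ equal to one for $t=0$ and to zero for the other $t$. For small $\epsilon>0$, the image of $\varphi-\epsilon\varphi_0$ is a positive measure on $\T^n$ with moment matrix $\mathbf C-\epsilon\mathbf I_n$. Convolve it, in each coordinate, with a Fej\'er kernel with first Fourier coefficient $\sigma$, and divide by $\sigma^2$. This keeps the off-diagonal moments, and the total mass becomes $(1-\epsilon)/\sigma^2$. Taking $\sigma$ close to one gives (\ref{q}).

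Let $g(\kappa)$ be the vector of functions $\int u_jZ\psi(\kappa|Z|)q(\mu)d\mu$. Since $Z$ depends only on $\theta-\mu$, these are trigonometric polynomials with frequencies in a fixed finite set, and their coefficients are analytic in $\kappa$. The real span of all the $g(\kappa)$ therefore has a basis $g(\kappa_1),\dots,g(\kappa_r)$ with $\kappa_s\in[b/2,b]$. Thus $g(0)=g(a)+\sum_s\alpha_sg(\kappa_s)$, where $\alpha_s\to0$ as $a\to0$.

Put $\beta=\eta/\sum_sc(\kappa_s)$, with $c(\kappa)$ as in (\ref{ck}). Let $\pi$ have density $q$ on $\{\kappa=a\}$ and density $\alpha_sq+\beta$ on $\{\kappa=\kappa_s\}$. It is positive for small $a>0$. By (\ref{ck}) and (\ref{q}), $G^\pi=g(0)+\eta z=\mathbf Cz$, so (\ref{cond}) holds.

(iii) Write $\rho=I_1/I_0$. Let $K\le K(0)$, and suppose that the risk of $\delta$ is nowhere larger than that of $\hat u$. By continuity, the same holds when some $\kappa_j$ vanish. Consider the following prior. Draw an index $l$ uniformly, and put $\kappa_l=1$ and $\kappa_j=0$ for $j\ne l$. Draw $\mu_l$ uniformly, and put $\mu_j=\mu_l\pm\arccos C_{jl}$ with fair signs. By (\ref{vm}), the posterior mean of $u_j$ times the marginal density is $\rho(1)(\mathbf Cz)_j/n$. So $\hat u$ is the unique Bayes rule, and $\delta=\hat u$ almost everywhere.

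If $w=K(t)/K(0)>1$, take the design $\{0,t\}$ and $\bH=\mathbf I_d$. Put $T=|z_1+wz_2|=|wz_1+z_2|$, so that $\hat u_2-\hat u_1=(w-1)(z_1-z_2)/T$. Exchanging the two estimates with probability $T/(w+1)$ reduces the risk by
\[
\frac{w-1}{2(w+1)}\,[\rho(\kappa_1)+\rho(\kappa_2)]\,[1-\cos(\mu_1-\mu_2)].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
Let $j\in J$ and $b_j=\sum_{l\notin J}W_{jl}z_l$. Then $\im(\bar\zeta_jb_j)=0$, and $|\im(\bar\zeta_jz_l)-y_l|\le|\zeta_j-\zeta_l|$ for $l\in J$. The weights are nonnegative, so $y_j\im(\bar\zeta_jS_j)\le-\chi_Jy_j^2$ when $\chi_J>0$. Since $|S_j|\le1$, almost everywhere
\[
|\delta_j|^2=1+2\chi_Jy_j\im(\bar\zeta_j\hat u_j)+\chi_J^2y_j^2\le1-\chi_J^2y_j^2.
\]
So $\delta$ is a rule, and it reduces the risk by $n^{-1}\sum_J\E(\chi_JY_J)$.

Given the responses outside $J$, the residuals $e_j=\Theta_j-\tilde\mu_j$, $j\in J$, have density proportional to
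\[
\exp\Big[\kappa\sum_{j\in J}\cos e_j\cos(\mu_j-\tilde\mu_j)+\kappa Y_J\Big].
\]
The reflection $e\mapsto-e$ preserves $\chi_J$ and the first sum, and changes the sign of $Y_J$. Averaging over it gives (\ref{gain}).

For the second assertion, put $N=nh^d$, and let $c$ denote positive constants not depending on $n$ or $J$. Choose distinct $t_1,\dots,t_r$ such that $[K(t_a-t_b)]$ has an eigenvector $v\in(-1,1)^r$ with negative eigenvalue. After deleting points, all $v_a$ are nonzero. Round the points $ht_a$ to the lattice $k^{-1}\mathbb Z^d$, and let $\mathcal J$ be a maximal family of disjoint lattice translates of this set inside $[1/4,3/4]^d$. Each translate meets at most $r^2$ translates, so $|\mathcal J|\ge cn$.

By Riemann sums, $[NW_{jl}]_{j,l\in J}\to[K(t_a-t_b)]$, uniformly in $J$. Hence there are $\eta>0$ and a ball $B\subset(-1,1)^r$ around $v$ such that, for large $n$, $\chi_J\ge c/N$ whenever $(y_j)_{j\in J}\in B$ and all $|\zeta_j-\zeta_l|\le3\eta$. As $m$ is continuous, the last condition holds for large $n$ on the event $E_J=\{\max_{j\in J}|\zeta_j-u_j|\le\eta\}$. Moreover, $\E b_j=u_jI_1(\kappa)/I_0(\kappa)+o(1)$, and $\sum_{l\notin J}W_{jl}^2$ is of exact order $1/N$. Hoeffding's inequality gives ${\rm P}(E_J^c)=O(e^{-cN})$.

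The conditional density of the residuals is bounded below, and $Y_J\tanh(\kappa Y_J)\ge cY_J^2$. Also, $\int_B(y^Ts)^2dy\ge c\|s\|^2$ for all $s\in\R^r$. Therefore
\[
\E[\chi_JY_J\tanh(\kappa Y_J)]\ge\frac cN\Big[\sum_{j\in J}\E\sin^2(\mu_j-\tilde\mu_j)-r\,{\rm P}(E_J^c)\Big].
\]
Finally, $|b_j|\le1$ gives
\[
\E\sin^2(\mu_j-\tilde\mu_j)\ge{\rm Var}[\im(\bar u_jb_j)]\ge c\sum_{l\notin J}W_{jl}^2\ge c/N.
\]
Summing over $J$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{LL}]
(i) By a linear change of variables, assume $\bH=\mathbf I_d$. The gradient of $K$ cannot vanish throughout $\{K>0\}$, since $K$ would then be constant. So there are a unit vector $e$ and an open ball on which $K>0$ and $\partial_eK\ne0$. Let $D\ge2$ be the dimension of the space of polynomials of degree at most $p$. Choose $t_1=0$ and $t_2,\dots,t_D$ in the ball so that interpolation at these points is unique, and let $L_1,\dots,L_D$ be the Lagrange basis. Since $e^T\mathbf x=\sum_a(e^Tt_a)L_a(\mathbf x)$, it may be assumed that $\partial_eL_2(0)\ne0$.

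Put $\X_1=\epsilon e$ and $\X_2=-\epsilon e$. For small $\epsilon>0$, the numbers $K_{12}$, $K(t_a-\X_j)$ and $L_1(\X_j)$, $j=1,2$, are positive, and
\[
L_2(\X_1)L_2(\X_2)<0,\qquad K(t_2-\X_1)\ne K(t_2-\X_2).
\]
Allowing ties for the moment, place $n\nu_a+O(1)$ of the other design points at $t_a$, where the $\nu_a>0$ sum to one. In the Lagrange basis, $\mathbf M_j/n\to{\rm diag}[\nu_aK(t_a-\X_j)]$. Hence, for $\{j,l\}=\{1,2\}$,
\[
nW_{jl}\to K_{12}\sum_{a=1}^D\frac{L_a(\X_1)L_a(\X_2)}{\nu_aK(t_a-\X_j)}.
\]
The first term is positive and the same for $j=1,2$. The second is negative and differs for $j=1,2$. Choose $\nu_2/\nu_1$ so that the sums of these two terms have opposite signs. If $D>2$, take $\nu_1$ and $\nu_2$ small enough for the other terms not to change these signs. After relabeling, $W_{12}>0>W_{21}$ for all large $n$.

In a group of $k\ge2$ tied points, let the $z_l$ be the $k$th roots of unity, so that the groups contribute nothing to $S_1$ and $S_2$. For $z_2=iz_1$,
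\[
\im(S_1\bar z_1)=W_{12}>0,\qquad\im(S_2\bar z_2)=-W_{21}>0.
\]
Rotate $z_1$ and $z_2$ together, $r$ times, through the angle $s=2\pi/r$. At each step, the left-hand side of (\ref{cycle}) is $W_{jj}(\cos s-1)+\im(S_j\bar z_j)\sin s$, which is positive for large $r$. So this is a cycle.

These finitely many inequalities involve only the first two rows of $\W$, and persist for all nearby designs. An open dense subset of those designs satisfies (A1) and (A3), once every group has at least $D$ points. Proposition \ref{cycles} gives the result.

(ii) In the tied design above, let $\X_3=0$ belong to the first group. For $j=1,2$,
\[
nW_{j3}\to\frac{L_1(\X_j)}{\nu_1}>0,\qquad nW_{3j}\to\frac{K(\X_j)L_1(\X_j)}{\nu_1K(0)}>0.
\]
So $\Delta=W_{12}W_{23}W_{31}-W_{13}W_{32}W_{21}$ is positive for large $n$. The function $\Delta\,|\mathbf M_1||\mathbf M_2||\mathbf M_3|$ is real-analytic on $(\R^d)^n$ and not identically zero. Hence $\Delta\ne0$ for almost every design. Symmetry of $\mathbf\Lambda\W$ would imply $\Delta=0$, and Theorem \ref{unknown}(i) applies.

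(iii) Let $f$ be continuous and positive at $\mathbf x$, and choose $t_1,\dots,t_r$ with $\det[K(t_a-t_b)]<0$. Since $\bH\to0$ and $n|\bH|\to\infty$, there are random indices $j_a$ with $\bH^{-1}(\X_{j_a}-\mathbf x)\to t_a$ in probability. For continuous $g$ with compact support, Chebyshev's inequality and the uniform continuity of $g$ give
\[
\frac1{n|\bH|}\sum_lg[\bH^{-1}(\X_l-\X_{j_a})]\to f(\mathbf x)\int g
\]
in probability. Apply this to $K(t)$, $tK(t)$ and $tt^TK(t)$. Since $\int tK=0$ and $\int tt^TK$ is nonsingular, it follows for $p=0,1$ that $n|\bH|f(\mathbf x)W_{j_aj_b}\to K(t_a-t_b)$ in probability. With probability tending to one, $\W$ thus has a negative principal minor, and Proposition \ref{cycles} applies.
\end{proof}

\end{document}
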